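# The critical cluster radius in data-driven Koopman MPC with terminal conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Extended Dynamic Mode Decomposition (kEDMD) for control-affine systems estimates the dynamics at virtual observation points from samples taken within a cluster radius $r$. We determine how small $r$ must be, in the worst case over the samples, for Model Predictive Control (MPC) with terminal conditions to stabilize the plant. For quasi-uniform points of spacing $h$ in dimension $n\ge2$ and the usual Wendland kernel of smoothness $k\ge1$, the critical radius is of order $h^p$, with $p=n/2$ for even $n$ and $p=n/2+1$ for odd $n$. The known proportional error bound requires the exponent $n+4k+2$. For small $h$, a small multiple of $h^p$ gives recursive feasibility and exponential stability, provided the plant has a stabilizable linearization and satisfies a Koopman invariance condition. A large multiple admits noise-free data, clustered around a grid, for which MPC destabilizes a stable linear plant. The Wendland function designed for dimension $2n-2$ has the same native space and gives $p=1$.

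## I. Introduction

MPC based on a learned model can stabilize an unknown plant if the modeling error is small and proportional to the size of the state and the input [1], [2], [7], [8]. Kernel EDMD is attractive here because it comes with deterministic pointwise error bounds [4]. Its extension to control-affine systems [3] does not require the same state to be visited repeatedly. Instead, samples within distance $r$ of a virtual observation point are treated as if they had been taken at that point. Schimperna, Bold, Köhler, Worthmann and Magni [1] proved asymptotic stability of MPC with state constraints and terminal conditions for a physics-informed variant of this model (PI-kEDMD).

The benefit of this sampling scheme depends on how large $r$ may be. The bounds in [1], [2], [5] multiply $r$ by quantities involving the inverse kernel matrix. For points of spacing $h$, the proportional bound of [1], [2] is small only if $r\ll h^{n+4k+2}$. The factor describing input excitation has since been improved [6]. To our knowledge, the true dependence on $h$ has not been studied.

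The question is related to Lebesgue constants of kernel interpolation. For $d$ quasi-uniform points, De Marchi and Schaback [9] proved the bound $O(\sqrt d)$ and observed boundedness numerically. Boundedness is known for certain integer-order Sobolev kernels on closed manifolds [10], infinite grids [11] and intervals [12]. These results do not cover multivariate Wendland kernels with fixed support. In kriging, oscillations of the spectral density are known to make distant observations influential [13]; see [14] for compactly supported covariances. Our analysis quantifies this mechanism.

In this paper, we identify the critical radius $h^p$ for quasi-uniform points. The table lists the exponents for $k=1$. The last two rows hold for every $k\ge1$.

| State dimension $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Required by the bound in [1], [2] | 8 | 9 | 10 | 11 | 12 |
| Critical, usual Wendland kernel | 1 | 5/2 | 2 | 7/2 | 3 |
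| Critical, Wendland kernel for dimension $2n-2$ | 1 | 1 | 1 | 1 | 1 |

Below the critical radius, we prove the stability guarantee of [1] under Assumptions 1 and 2 and stabilizability of the linearization. Above it, we construct data that make the closed loop unstable, so no refinement of the analysis can lower the exponent. Both results rest on sharp interior bounds for the Lagrange functions of Wendland interpolation on bounded Lipschitz domains. In the plane, these show that the Lebesgue function is uniformly bounded on compact subsets.

Section II describes the model and the controller. Section III contains the closed-loop results, and Section IV proves the interpolation bounds they use. Section V revisits the van der Pol example of [1], and Section VI concludes.

**Notation.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $|x|_P^2=x^\top Px$. Closed balls are $\mathcal B_t(x)$ and $\mathcal B_t=\mathcal B_t(0)$, and $\ominus$ is the Pontryagin difference. The norm of $H^s(\mathbb R^n)$ is $\|\cdot\|_s$, and $\langle\cdot,\cdot\rangle$ extends the $L^2$ inner product. We set $\hat\psi(\xi)=\int\psi(y)e^{-\mathrm i\xi\cdot y}dy$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A symbol of order $s$ is a smooth function with $|\partial^\beta a|\le C_\beta\langle\xi\rangle^{s-|\beta|}$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $h$, $r$, the data or the evaluation point. Throughout, $h$ is sufficiently small.

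## II. Setup: surrogate model and MPC scheme

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain. Let $\mathbb S\subset\Omega$ and $\mathbb U\subset\mathbb R^m$ be compact convex neighborhoods of the origin. The plant is
$$x^+=f(x,u)=g_0(x)+\sum_{j=1}^m g_j(x)u_j,\qquad g_0(0)=0,$$
with linearization $(A,B)$ at the origin. Fix an integer $k\ge1$ and put $\sigma=\frac{n+1}2+k$.

**Assumption 1 (Plant).** Each $g_j:\Omega\to\mathbb R^n$ is Lipschitz and $C^1$, and $g_j(\mathbb S)\subset\Omega$. The Koopman operators $\psi\mapsto\psi\circ g_j$ are bounded from $H^\sigma(\mathbb R^n)$ to $H^\sigma(\Omega)$.

This is our form of the invariance conditions in [1]. Boundedness holds for constant maps and for maps that are smooth with invertible Jacobian near $\overline\Omega$; cf. [4].

**Assumption 2 (Data).** Fix $\varrho\ge\sqrt n$ and $\kappa\ge2$. The points $\mathcal X=\{x_1=0,x_2,\dots,x_d\}\subset\Omega$ have mutual distances at least $h$, and every point of $\Omega$ is within $\varrho h$ of $\mathcal X$. For each $i$ there are $d_i$ samples $(x_{il},u_{il},f(x_{il},u_{il}))$ with $x_{il}\in\mathcal B_r(x_i)\cap\Omega$ and $u_{il}\in\mathbb U$. The matrix $V_i$ with columns $(1,u_{il}^\top)^\top$ has rank $m+1$, and $\sqrt{d_i}\,\|V_i^\dagger\|\le\kappa$.

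**Kernel.** For an integer $\nu$ with $n\le\nu\le2n-2$, let $\Phi(x)=\phi_{\nu,k}(|x|)$ on $\mathbb R^n$, where
$$\phi_{\nu,k}=\mathcal J^k(1-t)_+^{\lfloor\nu/2\rfloor+k+1},\qquad(\mathcal J\phi)(t)=\int_t^\infty s\phi(s)\,ds .$$
The choice in [1] is $\nu=n$. Applying [15, Theorem 10.35] in $\mathbb R^\nu$ and integrating out $\nu-n$ frequency variables gives
$$\hat\Phi(\xi)\asymp\langle\xi\rangle^{-2\sigma}.\tag{1}$$
Hence the native space is $H^\sigma(\mathbb R^n)$ for every $\nu$. The critical exponent will be
$$p=\begin{cases}n/2+1&\text{if $\nu=n$ is odd,}\\ n-\lfloor\nu/2\rfloor&\text{otherwise.}\end{cases}$$

Let $\lambda_i\in\operatorname{span}\{\Phi(\cdot-x_l)\}$ be the Lagrange functions, so that $\lambda_i(x_l)=\delta_{il}$, and let $\mathcal I\psi=\sum_i\psi(x_i)\lambda_i$. We use two standard facts [15, Chapters 10 and 11], [16]. First,
$$\|v\|_{L^2(\Omega)}\lesssim h^\sigma\|v\|_\sigma\quad\text{if }v|_{\mathcal X}=0.\tag{2}$$
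Second, for $|\alpha|\le1$,
$$\|\mathcal I\psi\|_\sigma\lesssim\|\psi\|_{H^\sigma(\Omega)},\qquad\sup_\Omega|\partial^\alpha(\psi-\mathcal I\psi)|\lesssim h^{k+1/2-|\alpha|}\|\psi\|_{H^\sigma(\Omega)}.\tag{3}$$

**Surrogate.** In each cluster, the successor states are fitted by an affine function of the input using least squares. This gives estimates $\tilde g_j(x_i)$, where $\tilde g_0(0)=0$ is imposed. With $\iota=\mathcal I(\mathrm{id})$, the matrix formula for PI-kEDMD in [1] reads
$$f^\varepsilon(x,u)=g_0^\varepsilon(x)+\sum_{j=1}^mg_j^\varepsilon(x)u_j,\qquad g_j^\varepsilon=\sum_{i=1}^d\iota(\tilde g_j(x_i))\,\lambda_i .$$
Its linearization at the origin is denoted by $(A^\varepsilon,B^\varepsilon)$.

**Controller.** We use Algorithm 1 of [1]. On $\mathbb S\times\mathbb U$, let $\eta$ bound $|f-f^\varepsilon|$ and let $\bar L$ be a Lipschitz constant of $f^\varepsilon$ in $x$. Put $\mathbb S_0=\mathbb S$ and $\mathbb S_i=\mathbb S\ominus\mathcal B_{(1+\bar L+\dots+\bar L^{i-1})\eta}$. The stage cost is $\ell(x,u)=|x|_Q^2+|u|_R^2$ with $Q,R\succ0$. At a state $x\in\mathbb S$, the controller minimizes
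$$J_N(x,\mathbf u)=\sum_{i=0}^{N-1}\ell(z_i,u_i)+V_{\rm f}(z_N)$$
subject to $z_0=x$, $z_{i+1}=f^\varepsilon(z_i,u_i)$, $u_i\in\mathbb U$, $z_i\in\mathbb S_i$ and $z_N\in\mathbb X_{\rm f}$. The minimum is $V_N(x)$. The first input $\mu_N(x)$ of any minimizer is applied to the plant.

**Definition 1 ([1, Assumption 2]).** The terminal conditions are *valid* if:

- $V_{\rm f}=|\Psi|_P^2$ with $P\succ0$, $\Psi$ Lipschitz and $\Psi(0)=0$;
- $\mathbb X_{\rm f}=\{V_{\rm f}\le c\}\subset\mathbb S_N$ for some $c>0$;
- some $\mu:\mathbb X_{\rm f}\to\mathbb U$ satisfies $V_{\rm f}(f^\varepsilon(x,\mu(x)))\le V_{\rm f}(x)-\ell(x,\mu(x))$ on $\mathbb X_{\rm f}$.

## III. Stability & instability of the closed loop

The proofs in this section use Theorem 3, which is proved independently in Section IV. Its upper bound reads
$$\sum_i|\partial^\alpha\lambda_i(x)|\lesssim h^{1-p-|\alpha|},\qquad x\in\mathbb S,\ |\alpha|\le1.\tag{4}$$

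**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\delta=h^{k-1/2}+r/h^p$.*

*(a) There is a constant $C$ such that, on $\mathbb S\times\mathbb U$,*
$$|f-f^\varepsilon|\le C\delta\min\{|x|+h|u|,\;h\},\qquad\|D_xf-D_xf^\varepsilon\|\le C\delta .$$
*We may therefore take $\eta=Ch\delta$ and $\bar L=\max_{\mathbb S\times\mathbb U}\|D_xf\|+C\delta$.*

*(b) Let $(A,B)$ be stabilizable and fix $N,Q,R$. There are $c,\delta_0>0$, independent of the data, such that the following holds for $\delta\le\delta_0$. Let $P$ be twice the stabilizing Riccati solution for $(A^\varepsilon,B^\varepsilon,Q,R)$. Then $V_{\rm f}=|x|_P^2$ and $\mathbb X_{\rm f}=\{V_{\rm f}\le c\}$ are valid. The MPC is recursively feasible, and the origin is exponentially stable on the feasible set.*

*Proof.* **Error bounds.** In cluster $i$, the successor states differ from $f(x_i,u_{il})$ by $O(r)$. Hence
$$|\tilde g_j(x_i)-g_j(x_i)|\lesssim r\sqrt{d_i}\,\|V_i^\dagger\|\lesssim r.$$
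This includes $i=1$, because deleting the first row of $V_1$ does not decrease its smallest singular value. By (3), $\iota$ is bounded in $H^\sigma(\mathbb R^n)$. It is therefore uniformly Lipschitz, since $\sigma>n/2+1$. Now write
$$g_j^\varepsilon-g_j=\sum_i\big[\iota(\tilde g_j(x_i))-\iota(g_j(x_i))\big]\lambda_i+\big[\mathcal I(\iota\circ g_j)-\iota\circ g_j\big]+(\iota-\mathrm{id})\circ g_j.\tag{5}$$
Apply (4) to the first term. Apply (3) and Assumption 1 to the other two. This gives $|\partial^\alpha(g_j^\varepsilon-g_j)|\lesssim h^{1-|\alpha|}\delta$ on $\mathbb S$. Since $g_0^\varepsilon(0)=\iota(0)=0$ and $\mathbb S$ is convex, (a) follows.

**Terminal conditions.** By (a), $(A^\varepsilon,B^\varepsilon)=(A,B)+O(\delta)$. For small $\delta$, the matrix $P\succeq2Q$ and the Riccati gain $K$ thus exist and are uniformly bounded. They satisfy
$$|(A^\varepsilon+B^\varepsilon K)x|_P^2=|x|_P^2-2\ell(x,Kx).$$
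Moreover, $|f^\varepsilon(x,Kx)-(A^\varepsilon+B^\varepsilon K)x|\le(O(\delta)+o(1))|x|$ as $x\to0$, where $o(1)$ depends only on the plant. So we can fix $c>0$ such that, for all small $\delta$, $\mathbb X_{\rm f}\subset\frac12\mathbb S\subset\mathbb S_N$ and $\mu(x)=Kx$ satisfies Definition 1.

**Closed loop.** We follow the argument of [1], keeping the constants uniform. Let $x$ be feasible and let $z_0,\dots,z_N$ be its optimal prediction. Extend it by $z_{N+1}=f^\varepsilon(z_N,Kz_N)$. Apply the shifted inputs from $y_0=x^+=f(x,\mu_N(x))$, obtaining predictions $y_i$.

By induction, $|y_i-z_{i+1}|\le\bar L^i|x^+-z_1|\le\bar L^i\eta$ for $i\le N$, and $y_i\in\mathbb S_i$ for $i<N$. The terminal decrease gives $V_{\rm f}(z_{N+1})\le(1-\lambda_{\min}(Q)/\|P\|)c$. Hence $y_N\in\mathbb X_{\rm f}$ for small $\delta$, and $x^+$ is feasible.

We have $V_N\le V_{\rm f}$ on $\mathbb X_{\rm f}$, and $V_N$ is uniformly bounded on the feasible set. Therefore $|x|_Q^2\le V_N(x)\le C_1|x|_Q^2$. By (a), $|x^+-z_1|\lesssim\delta\sqrt{V_N(x)}$. Since $\sqrt{J_N}$ is a norm of the state-input trajectory,
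$$\sqrt{V_N(x^+)}\le\sqrt{V_N(x)-|x|_Q^2}+C_2|x^+-z_1|\le\Big(\sqrt{1-1/C_1}+C_3\delta\Big)\sqrt{V_N(x)} .$$
The factor is below one for small $\delta$. ∎

The next theorem shows that $p$ cannot be lowered.

**Theorem 2.** *Consider the plant $x^+=\frac12x+e_1u$ with $\Omega=(-2,2)^n$, $\mathbb S=[-1,1]^n$ and $\mathbb U=[-\frac12,\frac12]$.*

*(a) There is a constant $C_0$ with the following property. If $1/h$ is a sufficiently large integer, there are data satisfying Assumption 2 with $\mathcal X=h\mathbb Z^n\cap\Omega$ and $r=C_0h^p$ for which the origin is unstable for the MPC closed loop. This holds for all $N,Q,R$ and all valid terminal conditions with $\Psi$ differentiable at the origin. For each fixed $N$, such terminal conditions exist once $h$ is small.*

*(b) Let $n$ be even or $\nu>n$. For every $\mathcal X$ as in Assumption 2 and every $r\le1$, there are data satisfying Assumption 2 for which every Lipschitz constant of $f^\varepsilon(\cdot,0)$ on $\mathbb S$ obeys $1+\bar L\gtrsim r/h^p$.*

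*Proof.* **The data.** Suppose that $\sum_i|\partial_l\lambda_i(x)|\gtrsim h^{-p}$ for some $x\in\mathbb S$ and some $l$. By (3), $\sum_i\partial_l\lambda_i(x)=\partial_l(\mathcal I1)(x)\to0$. So the lower bound persists when $i=1$ is omitted.

Choose signs $s_i$ with $x_i+s_ie_1\in\Omega$. Put $t_i=rs_i$ on one of the two sets $\{i\ge2:\pm s_i\partial_l\lambda_i(x)>0\}$, and $t_i=0$ elsewhere. For one of the two choices, the vector $b=\sum_it_i\nabla\lambda_i(x)$ satisfies $|b_l|\gtrsim r/h^p$.

In cluster $i$, sample the state $x_i+t_ie_1$ with the two inputs $\pm\frac12$. Then $\sqrt{d_i}\|V_i^\dagger\|=2$, $\tilde g_0(x_i)=\frac12(x_i+t_ie_1)$ and $\tilde g_1(x_i)=e_1$. Since $D\iota=I+O(h^{k-1/2})$ on $\Omega$, (4) and (5) give
$$Dg_0^\varepsilon(x)=\tfrac12I+\tfrac12e_1b^\top+O\big(h^{k-1/2}(1+r/h^p)\big).\tag{6}$$
Together with Theorem 3(c), this proves (b).

**The linearized model.** For (a), Theorem 3(b) allows $x=0$ and $l=1$. Choose $C_0$ so large that $|b_1|\ge4n+2$. Then (6) yields
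$$|\operatorname{tr}(A^\varepsilon-A)|\ge2n.\tag{7}$$
Since $e_1\in\mathcal X$, we have $B^\varepsilon=\iota(e_1)=B$. The pair $(A^\varepsilon,B)$ is stabilizable, because $A^\varepsilon-\frac12Bb^\top\to\frac12I$. Theorem 1(a) gives $\eta=O(h)$ and $\bar L=O(1)$, so $\mathbb S_N$ is a neighborhood of the origin for small $h$. The Riccati design with a sufficiently small level $c$ is then valid.

**Instability.** Fix $h$ and any terminal conditions as in the statement. Near the origin $V_N\le V_{\rm f}=O(|x|^2)$, so optimal inputs are $O(|x|)$. For inputs of this size the constraints are inactive. Also, $J_N$ differs by $o(|x|^2)$ from a linear-quadratic cost for $(A^\varepsilon,B)$ that is strongly convex in $\mathbf u$. Consequently, for some matrices $K_N$ and $P_N\succeq Q$,
$$\mu_N(x)=K_Nx+o(|x|),\qquad V_N(x)=|x|_{P_N}^2+o(|x|^2).$$
Validity implies $V_N(f^\varepsilon(x,\mu_N(x)))\le V_N(x)-|x|_Q^2$. Letting $x\to0$ shows that $A^\varepsilon+BK_N$ is Schur, so its trace has modulus below $n$. By (7), $|\operatorname{tr}(A+BK_N)|>n$. The closed loop $x^+=(A+BK_N)x+o(|x|)$ therefore has an eigenvalue outside the closed unit disk. It is unstable by Lyapunov's indirect method. ∎

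The model in (a) has uniform error $O(h)$ and is exact at the origin. The instability is local and does not contradict practical stability. Part (b) shows that, in the cases it covers, no quasi-uniform arrangement of the points preserves the uniform Lipschitz bound required in [1] beyond $r=O(h^p)$.

## IV. Amplification of cluster errors by kernel EDMD

Put $\gamma=\lfloor\nu/2\rfloor-\frac{n-1}2$. Then $\gamma\in\{0,\frac12,\dots,\frac{n-1}2\}$, and $\gamma=0$ exactly when $\nu=n$ is odd. Moreover,
$$p-1=\max\{\tfrac n2-2\gamma,\ \tfrac{n-1}2-\gamma\}.\tag{8}$$

**Theorem 3.** *Let $\mathcal X$ be as in Assumption 2.*

*(a) The bound (4) holds.*

*(b) If $\Omega$ contains a unit vector and $\mathcal X=h\mathbb Z^n\cap\Omega$, then $\sum_i|\partial_1\lambda_i(0)|\gtrsim h^{-p}$.*

*(c) If $\Omega$ contains a unit vector and $\gamma>0$, then $\max_{\mathbb S}\sum_i|\lambda_i|\gtrsim h^{1-p}$ and $\max_{\mathbb S}\sum_i|\nabla\lambda_i|\gtrsim h^{-p}$.*

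For $\gamma=0$, part (a) is essentially the square-root bound of [9]. In all other cases it is stronger. Informally, the growth arises because $\Phi$ is also singular on the unit sphere, so errors at distance one from $x$ can add up at $x$.

We use three facts from [17, Chapters VI and VIII].

- **(F1)** The convolution kernel of a symbol of order $s>0$ is smooth off the origin. Its derivatives of order $j$ are $O(|z|^{-n-s-j})$.
- **(F2)** The $j$-fold commutator of a Fourier multiplier whose symbol has order $s$ with a $C_b^\infty$ function maps $H^t$ to $H^{t-s+j}$. Its norm is controlled by finitely many seminorms.
- **(F3)** If the Hessian of a real phase $\varphi$ has rank at least $s$ on $\operatorname{supp}b$, then $\sup_y|\int b(\xi)e^{\mathrm i(y\cdot\xi-\varphi(\xi)/h)}d\xi|\lesssim h^{s/2}$. This is uniform over bounded families of smooth $b$ supported in a fixed such compact set.

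### A. Splitting the kernel

**Lemma 1.** *There is a symbol $a_0\asymp\langle\xi\rangle^{-2\sigma}$, and there are symbols $a_\pm$ vanishing near $0$, such that*
$$\hat\Phi=a_0+a_+e^{\mathrm i|\xi|}+a_-e^{-\mathrm i|\xi|}.$$
*For large $|\xi|$, and up to symbols one order lower, $a_0=c_0|\xi|^{-2\sigma}$ and $a_\pm=c_\pm|\xi|^{-2\sigma-\gamma}$, where $c_0>0$ and $c_-=\overline{c_+}\ne0$.*

*Proof.* On $[0,1]$, $\phi_{\nu,k}$ is a polynomial with no odd powers below $2k+1$ [15, Theorem 9.12]. It has a zero of exact order $q=\lfloor\nu/2\rfloor+2k+1$ at $1$. Let $\chi_0$ be smooth, radial, equal to one on $\mathcal B_{1/2}$ and supported in the open unit ball.

The transform $\widehat{\chi_0\Phi}$ is a symbol with leading term $c_0|\xi|^{-2\sigma}$. Indeed, even powers contribute Schwartz functions, and an odd power $|x|^j$ contributes a multiple of $|\xi|^{-n-j}$ up to a rapidly decaying term.

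The transform of the surface measure of the unit sphere is $\sum_\pm s_\pm(|\xi|)e^{\pm\mathrm i|\xi|}$ for large $|\xi|$, with classical symbols $s_\pm$ of exact order $-\frac{n-1}2$. Insert this into the radial integral for the transform of $(1-\chi_0)\Phi$ and integrate by parts repeatedly. Only boundary terms at radius $1$ occur. The first nonzero one has order $-q-1-\frac{n-1}2=-2\sigma-\gamma$.

Evaluating (1) at radii where the leading oscillation vanishes gives $c_0>0$. Finally, set $a_0=\vartheta\hat\Phi+(1-\vartheta)\widehat{\chi_0\Phi}$, where $0\le\vartheta\le1$ is a radial test function equal to one on a large ball. ∎

Let $\mathcal A$ and $\mathcal A_0$ be the Fourier multipliers $1/\hat\Phi$ and $1/a_0$. Write
$$\mathcal T=\mathcal A_0-\mathcal A=\mathcal T_1+\mathcal T_2,\qquad\mathcal T_1=\frac{\hat\Phi-a_0}{a_0^2},\qquad\mathcal T_2=-\frac{(\hat\Phi-a_0)^2}{a_0^2\hat\Phi}.$$
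Lemma 1 gives
$$|\mathcal T|+|\mathcal T_1|\lesssim\langle\xi\rangle^{2\sigma-\gamma},\quad|\mathcal T_2|\lesssim\langle\xi\rangle^{2\sigma-2\gamma},\quad|(\Delta_\xi+1)\mathcal T_1|\lesssim\langle\xi\rangle^{2\sigma-\gamma-1}.\tag{9}$$
The last bound uses $(\Delta_\xi+1)e^{\pm\mathrm i|\xi|}=O(1/|\xi|)$.

### B. Localization

Equip $H^\sigma(\mathbb R^n)$ with the norm $\|v\|_{\mathcal V}=\|v\|_\sigma+h^{-\sigma}\|v\|_{L^2(\Omega)}$. Its dual norm satisfies $\|F\|_*\le\|F\|_{-\sigma}$. Put $\|v\|_{s,t}=\|(t^{-2}-\Delta)^{s/2}v\|_0$. Stein's extension operator $\mathcal E$ from $\Omega$ is bounded on both $L^2$ and $H^\sigma$. Hence
$$\|\mathcal Ev\|_{\sigma,h}\lesssim\|v\|_{\mathcal V},\qquad\|v\|_{\sigma-s}\lesssim h^s\|v\|_{\mathcal V}\ \text{ if }\operatorname{supp}v\subset\Omega,\ 0\le s\le\sigma.\tag{10}$$

For $\mathcal L\in\{\mathcal A,\mathcal A_0\}$ and $F\in H^{-\sigma}$, consider the problem of finding $v\in H^\sigma$ and $w\in\mathbb C^d$ with
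$$\mathcal Lv+h^{n/2-\sigma}\sum_iw_i\delta_{x_i}=F,\qquad v|_{\mathcal X}=0.\tag{11}$$
Lax–Milgram on $\{v|_{\mathcal X}=0\}$ gives a unique solution, and (2) gives $\|v\|_{\mathcal V}\lesssim\|F\|_*$. As in [9], test (11) with the sum of disjoint bumps $h^{\sigma-n/2}\sum_iw_i\chi_0(2(\cdot-x_i)/h)$, whose $\mathcal V$-norm is $O(|w|)$. This yields
$$\|v\|_{\mathcal V}+|w|\lesssim\|F\|_*.\tag{12}$$

For $h\le t\le1$, call a real smooth function $\chi$ a *$t$-cutoff* if $|\partial^\beta\chi|\le C_\beta t^{-|\beta|}$ and the $2t$-neighborhood of either $\operatorname{supp}\chi$ or $\operatorname{supp}(1-\chi)$ lies in $\Omega$. By (10) and scaling, multiplication by $\chi$ is uniformly bounded in $\|\cdot\|_{\mathcal V}$ and $\|\cdot\|_*$. If $\operatorname{supp}\chi\subset\Omega$, duality gives
$$\|\chi F\|_*\lesssim h^s\|F\|_{s-\sigma},\qquad0\le s\le\sigma.\tag{13}$$

The next lemma derives decay from (2), an idea used for local norms in [10]. Since $\mathcal A_0$ is nonlocal, we use commutators, in the manner of Combes–Thomas estimates.

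**Lemma 2.** *Let $(v,w)$ solve (11) with $\mathcal L=\mathcal A_0$. For a $t$-cutoff $\chi$ and an integer $1\le j\le\sigma$,*
$$\|\chi^jv\|_{\mathcal V}+\big|(\chi(x_i)^jw_i)_i\big|\lesssim\|\chi F\|_*+(h/t)^j\|F\|_* .$$

*Proof.* Write $\operatorname{ad}\mathcal L=\chi\mathcal L-\mathcal L\chi$. We claim that
$$|\langle(\operatorname{ad}^j\mathcal A_0)a,b\rangle|\lesssim(h/t)^j\|a\|_{\mathcal V}\|b\|_{\mathcal V}.\tag{14}$$
For this claim we may replace $\chi$ by $1-\chi$, and so assume that $\chi$ is supported in $\Omega$.

Write $2\sigma=2M+s$ with $M$ an integer and $s\in\{1,2\}$. Then $\mathcal A_0=(1-\Delta)^M(\Gamma*\cdot)$, where $\hat\Gamma$ is a symbol of order $s$. Split $\Gamma$ into the near part $\chi_0(\cdot/t)\Gamma$ and the remaining far part.

By (F1), the derivatives of order $l$ of the far part have $L^1$ norm $O(t^{-s-l})$. Its transform is thus $O(t^{-s}(t\langle\xi\rangle)^{s-\sigma})$. So the far part of $\mathcal A_0$ has symbol $O(t^{-\sigma}\langle\xi\rangle^\sigma)$. In each term of the expanded commutator, $a$ or $b$ carries a factor $\chi$, and that product has $L^2$ norm $O(h^\sigma\|\cdot\|_{\mathcal V})$. The far part therefore satisfies (14) with the factor $(h/t)^\sigma$.

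The commutator of the near part has a kernel compactly supported in $\Omega\times\Omega$. We may thus replace $a,b$ by $\mathcal Ea,\mathcal Eb$. After dilation by $t$ and multiplication by $t^{2\sigma}$, the near part of $\mathcal A_0$ has the symbol
$$(2\pi)^{-n}(t^2+|\xi|^2)^M\,\big[t^s\hat\Gamma(\cdot/t)*\hat\chi_0\big](\xi).$$
This has order $2\sigma$ uniformly in $t$, because $t^s\hat\Gamma(\cdot/t)$ is bounded on $\mathcal B_2$ and obeys uniform symbol estimates outside $\mathcal B_1$. By (F2), the near part contributes at most a constant times
$$t^{-j}\|\mathcal Ea\|_{\sigma,t}\|\mathcal Eb\|_{\sigma-j,t}\le(h/t)^j\|\mathcal Ea\|_{\sigma,h}\|\mathcal Eb\|_{\sigma,h}.$$
This proves (14).

The pair $(\chi^jv,(\chi(x_i)^jw_i)_i)$ solves (11) with right-hand side
$$\chi^jF-\sum_{l=1}^j\binom jl(\operatorname{ad}^l\mathcal A_0)\chi^{j-l}v.$$
The lemma follows from (12) and (14) by induction on $j$. ∎

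Fix $\rho\in(0,\frac1{10}]$ with $\mathbb S+\mathcal B_{4\rho}\subset\Omega$ and $\mathcal B_\rho\subset\mathbb S$. Let $J=\lfloor\sigma\rfloor$, so that $J>n/2>\gamma$. For $x\in\mathbb S$ and $h\le t\le\rho$, the function $\chi_t=1-\chi_0((\cdot-x)/t)$ is a $t$-cutoff.

**Lemma 3.** *Let $F$ be supported in $\mathcal B_{\rho/3}(x)$ with $\|F\|_*\lesssim1$. Let $(v,w)$ and $(v_0,w^0)$ solve (11) for $\mathcal A$ and $\mathcal A_0$, respectively. Then $v_1=(1-\chi_\rho^J)v_0$ is supported in $\mathcal B_\rho(x)$, and*
$$\|v_1\|_{\mathcal V}\lesssim1,\qquad\|v-v_1\|_{\mathcal V}+|w-w^0|+\|\mathcal Tv\|_*\lesssim h^\gamma .$$

*Proof.* The first bound follows from (12). Lemma 2 gives $\|v_0-v_1\|_{\mathcal V}\lesssim h^J$. Hence $\|\mathcal Tv_0\|_*\lesssim\|v_0\|_{\sigma-\gamma}\lesssim h^\gamma$ by (9) and (10). The pair $(v-v_0,w-w^0)$ solves (11) for $\mathcal A$ with right-hand side $\mathcal Tv_0$, so (12) bounds it by $O(h^\gamma)$. Finally, $\|\mathcal Tv\|_*\lesssim\|v_1\|_{\sigma-\gamma}+\|v-v_1\|_\sigma\lesssim h^\gamma$. ∎

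### C. Proof of Theorem 3(a)

Take $F=h^{n/2-\sigma}(-h\partial)^\alpha\delta_x$. The scaled Sobolev embedding and (10) give $\|F\|_*\lesssim1$, so Lemma 3 applies. Since $\langle\mathcal Av,\Phi(\cdot-x_l)\rangle=v(x_l)=0$, testing (11) with $\lambda_i$ shows that
$$w_i=h^{|\alpha|}\partial^\alpha\lambda_i(x).$$
We must prove $|w|_1\lesssim h^{1-p}$.

**The local part.** By Lemma 2, the entries of $w^0$ with $|x_i-x|\ge t$ have Euclidean norm $O((h/t)^J)$ for $h\le t\le\rho$. A ball of radius $2t$ contains $O((t/h)^n)$ points. Cauchy–Schwarz on dyadic shells and $J>n/2$ give $|w^0|_1\lesssim1$.

Translate so that $x=0$. The function $\chi=y_l(1-\chi_\rho^J)$ is a $\rho$-cutoff with $\|\chi F\|_*\lesssim h$. Lemma 2 with $j=1$ yields
$$\|y_lv_1\|_\sigma\lesssim h,\qquad\text{and hence}\qquad\||y|^2v_1\|_\sigma\lesssim h.\tag{15}$$

**The remainder.** Let $\Sigma$ be the union of the unit sphere and $\mathbb R^n\setminus\Omega$. For $h\le t\le1$, mollification gives a $t$-cutoff $\chi$ that is supported where $\operatorname{dist}(\cdot,\Sigma)>2t$ and equals one where $\operatorname{dist}(\cdot,\Sigma)\ge4t$. We estimate $\chi\mathcal Tv$. By (9), (13) and Lemma 3,
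$$\|\chi\mathcal T(v-v_1)\|_*+\|\chi\mathcal T_2v_1\|_*\lesssim h^\gamma\big(\|v-v_1\|_\sigma+\|v_1\|_{\sigma-\gamma}\big)\lesssim h^{2\gamma}.$$
For $\mathcal T_1v_1$, insert the identity $|y|^2-1=(|y-z|^2-1)+2y\cdot z-|z|^2$ into the convolution. This gives
$$(|y|^2-1)\mathcal T_1v_1=\mathcal T_3v_1+2\sum_ly_l\,\mathcal T_1(z_lv_1)-\mathcal T_1(|z|^2v_1),$$
where $\mathcal T_3$ is the multiplier $-(\Delta_\xi+1)\mathcal T_1$. The function $t\chi/(|y|^2-1)$ and its products with $y_l$ are $t$-cutoffs. Apply (13) with $s=\gamma+1$ to the first term, and with $s=\gamma$ and (15) to the others. We obtain $\|\chi\mathcal T_1v_1\|_*\lesssim h^{\gamma+1}/t$.

The pair $(v-v_0,w-w^0)$ also solves (11) for $\mathcal A_0$, with right-hand side $\mathcal Tv$. By Lemma 2 with $j=1$, the entries of $w-w^0$ at distance at least $4t$ from $\Sigma$ have Euclidean norm
$$O(h^{2\gamma}+h^{\gamma+1}/t).$$
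Since $\partial\Omega$ is Lipschitz, only $O(th^{-n})$ points lie within distance $8t$ of $\Sigma$. For the points within distance $4h$, we use $|w-w^0|\lesssim h^\gamma$. Summing over dyadic $t\in[h,1]$, with the last layer containing all remaining points, gives
$$|w-w^0|_1\lesssim\sum_t(th^{-n})^{1/2}\big(h^{2\gamma}+h^{\gamma+1}/t\big)\lesssim h^{2\gamma-n/2}+h^{\gamma-(n-1)/2}.$$
By (8), this proves (a). ∎

### D. Proof of Theorem 3(b)

For $x_i=hq$ with $q\in\mathbb Z^n$, put $w_q=h\partial_1\lambda_i(0)$. Let $W(\xi)=\sum_qw_qe^{\mathrm iq\cdot\xi}$. Suppose that $|w|_1=o(h^{1-p})$ along a sequence $h\to0$. By (12), $W$ is bounded in $L^2_{\rm loc}$. We pass to a subsequence along which all of the countably many weak limits used below exist. In particular, $W\rightharpoonup W_0$.

**The interpolation equations.** Let $\xi_j=\xi+2\pi j$ for $j\in\mathbb Z^n$. The functional $\mathcal R\psi=\sum_qw_q\psi(hq)-h\partial_1\psi(0)$ annihilates $\Phi(\cdot-hq)$ whenever $hq\in\Omega$. Poisson summation gives
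$$\sum_{hq\notin\Omega}e^{\mathrm iq\cdot\xi}\,\mathcal R\Phi(\cdot-hq)=h^{-n}\sum_j\hat\Phi(\xi_j/h)\big(W(\xi)-\mathrm ie_1\cdot\xi_j\big).$$
Multiply by $e^{-\mathrm i\varphi/h}$, where $\varphi$ is smooth off $2\pi\mathbb Z^n$. By non-stationary phase, the left side is then $O(h^\infty)$ as a distribution on
$$U_\varphi=\{\xi\notin2\pi\mathbb Z^n:\nabla\varphi(\xi)\in\Omega\}.$$

For an index $a=(j,\pm)$, define
$$\varphi_a=\pm|\xi_j|,\qquad\omega_a=\nabla\varphi_a,\qquad\beta_a=c_\pm|\xi_j|^{-2\sigma-\gamma},\qquad\theta_a=\mathrm ie_1\cdot\xi_j .$$
Lemma 1 now gives, as distributions on $U_\varphi$,
$$e^{-\mathrm i\varphi/h}\Big[h^{-\gamma}(s_hW-\tilde s_h)+\sum_a\beta_ae^{\mathrm i\varphi_a/h}(W-\theta_a)\Big]\to0.\tag{16}$$
Here $s_h=h^{-2\sigma}\sum_ja_0(\xi_j/h)$, and $\tilde s_h$ is the same sum with the factors $\mathrm ie_1\cdot\xi_j$. Both converge in $C^\infty$ off $2\pi\mathbb Z^n$. Since $2\sigma>n+1$, limits may be taken term by term.

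**Mixed phases.** Call $\varphi=\sum_jm_j|\xi_j|$ *mixed* if exactly two or three of the $m_j$ are nonzero. We claim that its Hessian is invertible almost everywhere.

Choose $j$ with $m_j\ne0$ such that the other nonzero coefficients have a common sign. The Hessian $H$ of the other terms at $-2\pi j$ then has nonzero trace, so $\omega^\top H\omega\neq0$ for some unit vector $\omega$. At $\xi=-2\pi j+t\omega$,
$$\det\nabla^2\varphi=(m_j/t)^{n-1}\big(\omega^\top H\omega+o(1)\big),\qquad t\downarrow0.$$
The determinant is analytic on the connected set $\mathbb R^n\setminus2\pi\mathbb Z^n$, which proves the claim.

By (8), $h^{n/2}|w|_1\to0$. Thus (F3) and the $L^2_{\rm loc}$ bound give
$$We^{-\mathrm i\varphi/h}\rightharpoonup0,\qquad e^{-\mathrm i\varphi/h}\rightharpoonup0\qquad\text{for mixed }\varphi.\tag{17}$$

**Pure phases.** The functions $e^{-\mathrm i\varphi_a/h}$ and $e^{-2\mathrm i\varphi_a/h}$ are $O(h^\infty)$ as distributions off $2\pi\mathbb Z^n$. We claim that
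$$h^{-\gamma}s_hWe^{-\mathrm i\varphi_a/h}\to0,\qquad We^{-2\mathrm i\varphi_a/h}\to0\qquad\text{as distributions on }U_{\varphi_a}.\tag{18}$$
If $\gamma>0$, this follows from (F3) with rank $n-1$, because $|w|_1=o(h^{\gamma-(n-1)/2})$.

Let $\gamma=0$. Denote the weak limit of $We^{-\mathrm i\varphi_a/h}$ by $\beta_aY_a$, and that of $We^{-2\mathrm i\varphi_a/h}$ by $Z_a$. Let $a,b$ have different lattice indices. Apply (16) with $\varphi=\varphi_a+\varphi_b$ and with $\varphi=2\varphi_a+\varphi_b$. By (17),
$$Y_a=-Y_b\ \text{ where }\omega_a+\omega_b\in\Omega,\qquad Z_a=0\ \text{ where }2\omega_a+\omega_b\in\Omega .$$
For fixed $\xi$, the vectors $\omega_b(\xi)$ are dense in the unit sphere. Taking $\omega_b$ close to $-\omega_a$ shows that $Z_a=0$ on $U_{\varphi_a}$.

Next, let $\omega(t)$ be a unit-speed great circle with $\omega(0)=\omega_a(\xi)$, and let $M$ be a large odd integer. Choose indices $b_0=a,b_1,\dots,b_M=a$, consecutive ones having different lattice indices, with $\omega_{b_l}(\xi)$ close to $(-1)^l\omega(\pi l/M)$. Consecutive directions have a sum near $0\in\Omega$. Hence $Y_a=(-1)^MY_a$ near $\xi$, so $Y_a=0$. This proves (18).

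**The contradiction.** Take $\varphi=\varphi_a$ in (16). By (17) and (18), only the summand with index $a$ survives. Therefore $W_0=\theta_a$ almost everywhere on $U_{\varphi_a}$. The open set $\Omega$ meets the unit sphere. So every $\xi\notin2\pi\mathbb Z^n$ lies in $U_{\varphi_a}\cap U_{\varphi_b}$ for some $a,b$ whose lattice indices differ in the first component. But then $\theta_a-\theta_b$ is a nonzero constant, a contradiction. ∎

### E. Proof of Theorem 3(c)

Let $y_0\in\Omega$ be a unit vector. Choose a real test function $\psi\ne0$ supported in $\mathcal B_{\rho/3}$, with $y_0+\operatorname{supp}\psi\subset\Omega$. Let $\zeta$ range over a compact subset of $\mathcal B_1\setminus\{0\}$ on which $\omega=\zeta/|\zeta|$ satisfies $|\omega-y_0|\le1$. With $\xi=\zeta/h$, set
$$F=h^{-\sigma}\psi\,e^{\mathrm i\xi\cdot y},\qquad G=\psi(\cdot-y_0)\,e^{\mathrm i\xi\cdot y},\qquad M(\zeta)=h^\sigma\langle\mathcal IG,F\rangle .$$
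Lemma 3 applies to $F$ with $x=0$. Test (11) with $G-\mathcal IG$, which vanishes on $\mathcal X$. Since $\langle G,F\rangle=0=\langle\mathcal IG,\mathcal Av\rangle$, we get $M=-h^\sigma\langle\mathcal AG,v\rangle$. That is,
$$h^{-\sigma}M=\langle\mathcal T_1G,v_1\rangle-\langle\mathcal A_0G,v-v_1\rangle+\langle\mathcal TG,v-v_1\rangle+\langle\mathcal T_2G,v_1\rangle-\langle\mathcal A_0G,v_1\rangle .$$
The third and fourth terms are $O(h^{2\gamma-\sigma})$, by (9), (10), Lemma 3 and $\|G\|_{\sigma-\gamma}\lesssim h^{\gamma-\sigma}$. The last is $O(h^\sigma)$ by (F1), because the supports are separated.

For the first two terms, Taylor expansion of the multipliers at $\xi$ gives, with remainders in $H^{-\sigma}$,
$$\mathcal A_0G=c_0^{-1}|\xi|^{2\sigma}G+O(h^{1-\sigma}),$$
$$\mathcal T_1G=c_0^{-2}|\xi|^{2\sigma-\gamma}\sum_\pm c_\pm e^{\pm\mathrm i|\xi|}\,\psi(\cdot-y_0\pm\omega)\,e^{\mathrm i\xi\cdot y}+O(h^{1+\gamma-\sigma}).$$
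The summand with the minus sign vanishes on $\operatorname{supp}v_1$. Moreover, $\|v_1\|_0\lesssim h^\sigma$, $\|v-v_1\|_{L^2(\Omega)}\lesssim h^{\sigma+\gamma}$, and $v_1=v_0$ on $\operatorname{supp}F$. Since $\gamma>0$, we obtain
$$h^{-\gamma}e^{-\mathrm i|\zeta|/h}M(\zeta)=\frac{c_+}{c_0^2}|\zeta|^{2\sigma-\gamma}\Big(\langle F,v_0\rangle+O\big(|\omega-y_0|+|\zeta|^\gamma\big)\Big)+o(1).\tag{19}$$
The constant in the $O$-term does not depend on the compact set, and $o(1)$ is uniform on it.

The number $\langle F,v_0\rangle=\langle\mathcal A_0v_0,v_0\rangle$ is bounded below by a positive constant. To see this, take a nonzero test function $\beta\ge0$ supported in $\{0<|y|<\frac12\}$, and put $b=h^{2\sigma}F\sum_i\beta((\cdot-x_i)/h)$. Then $b|_{\mathcal X}=0$ and $\|b\|_\sigma\lesssim1$, while $\langle\mathcal A_0v_0,b\rangle=\langle F,b\rangle\gtrsim1$. Cauchy–Schwarz gives the lower bound.

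Now fix a nonzero test function $a\ge0$ supported where $\zeta\ne0$ and $|\omega-y_0|+|\zeta|^\gamma$ is sufficiently small. By (19),
$$\Big|\int a(\zeta)e^{-\mathrm i|\zeta|/h}M(\zeta)\,d\zeta\Big|\gtrsim h^\gamma .$$
On the other hand,
$$M(\zeta)=\int\psi(y)\sum_i\psi(x_i-y_0)\lambda_i(y)\,e^{\mathrm i\zeta\cdot(x_i-y)/h}\,dy .$$
By (F3), the same integral is therefore $O(h^{(n-1)/2}\max_{\mathcal B_{\rho/3}}\sum_i|\lambda_i|)$. This proves the first bound in (c).

For the gradient bound, note that $\sum_i|\lambda_i|=1$ on $\mathcal X$. If $p>1$, this sum thus changes by $\gtrsim h^{1-p}$ along a segment in $\mathbb S$ of length $O(h)$. If $p=1$, use instead that $\lambda_1$ falls from $1$ to $0$ along such a segment. ∎

## V. Example

The van der Pol system in [1] has $\Omega=(-2,2)^2$, $\mathbb S=[-1.9,1.9]^2$, $k=1$ and
$$g_0(x)=x+0.05\begin{pmatrix}x_2\\0.1(1-x_1^2)x_2-x_1\end{pmatrix},\qquad g_1=\begin{pmatrix}0\\0.05\end{pmatrix}.$$
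On $\overline\Omega$, the entries of $Dg_0-I$ are at most $0.09$ in modulus, so $Dg_0$ is invertible. Also $g_0(\mathbb S)\subset[-1.995,1.995]^2$, and $(A,B)$ is controllable. Theorem 1 thus applies with $p=1$. For $d$ quasi-uniform points with $d$ large, a sufficiently small multiple of $d^{-1/2}$ is an admissible radius.

For comparison, the coefficient of $r$ in the proportional bound [1, Theorem 2] contains the factor
$$\|K_{\mathcal X}^{-1}\|\max_{s\in\{\pm1\}^d}s^\top K_{\mathcal X}^{-1}s,$$
where $K_{\mathcal X}$ is the kernel matrix. The entry $(K_{\mathcal X}^{-1})_{ii}$ is the squared native norm of $\lambda_i$. By (3), applied to $\mathcal X\setminus\{x_i\}$, it is $\gtrsim h^{-2k-1}$. The maximum is at least the trace, so the factor is $\gtrsim h^{-(n+4k+2)}$. In this example, that bound requires $r\ll d^{-4}$.

The difference matters when states cannot be prescribed. Uniformly drawn states hit a given cluster once in about $r^{-2}$ draws. This is of order $d$ at the critical radius, and of order $d^8$ at $r\asymp d^{-4}$.

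The simulations in [1] use $r=\sqrt2/d$. Theorem 1 justifies this rule for large quasi-uniform sets. It does not cover the Padua points used there, which accumulate at the boundary.

In three dimensions, the kernel $(1-t)_+^4(4t+1)$ of this example has critical radius $h^{5/2}$. The kernel $(1-t)_+^5(5t+1)$, corresponding to $\nu=4$, satisfies the same estimates (3) and has critical radius $h$.

## VI. Conclusion

For quasi-uniform virtual observation points in dimension $n\ge2$, we have determined the order of the largest cluster radius for which MPC with terminal conditions and a PI-kEDMD model is guaranteed to stabilize plants that satisfy Assumption 1 and have a stabilizable linearization. The exponent is governed by the kernel's regularity at the edge of its support, relative to its regularity at the origin. Increasing $k$ leaves it unchanged, whereas $\nu=2n-2$ permits a radius proportional to the point spacing.

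The lower bounds concern worst-case sample positions, as do the deterministic guarantees they complement. By (12), the interpolation weights have bounded Euclidean norm, so randomly placed samples may allow larger clusters when $p>1$. That case, and point sets that are not quasi-uniform, remain open.
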